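# On Deciding Rational Identifiability: A Universality Theorem for Recursive Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables and their generalizations express a direct causal effect as a rational function of the observed covariances. Several such criteria are NP-hard to apply, but this says nothing about the underlying problem: does *any* rational formula exist for a given edge of a given graph? We prove that this problem is polynomial-time equivalent to deciding whether a rational function lies in the field generated by other rational functions, where all functions are given as solutions of a linear system with affine entries. This holds already for acyclic graphs with at most five parents per node and directed paths of at most three edges. Our reduction preserves the exact number of complex solutions.

Consequently, deciding rational identifiability of an edge is at least as hard as graph isomorphism and complex tensor isomorphism, even if the coefficient is known to have at most two possible values. Counting the solutions of a model is #P-hard. On the other hand, under the generalized Riemann hypothesis, the decision problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.

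## 1 Introduction

A linear structural equation model describes each variable as a weighted sum of its direct causes and an error term (Bollen, 1989). A causal graph records which weights and which error covariances may be nonzero. Before a weight can be estimated, one has to know whether the graph and the observed covariances determine it.

The standard tools are instrumental variables (IVs) and their extensions, such as the generalized instrumental sets of Brito and Pearl (2002). Van der Zander and Liśkiewicz (2016) showed that testing a generalized instrumental set is NP-complete, and that sets of bounded size can be found in polynomial time. These results concern one sufficient criterion. They leave open whether identification itself is difficult, and whether bounding the number of parents removes the difficulty.

We study the property that IV methods are designed to certify, namely that a coefficient is a rational function of the covariances. Our main result is that recursive linear models simulate the identification problem of every *linear-fractional* parametrization. This class includes explicitly given polynomial maps, as well as linear models with feedback, unobserved variables, or equality constraints. The simulating graph has bounded depth and a bounded number of parents per node. An efficient complete method for such graphs would therefore solve all of these problems, and it would also decide isomorphism of graphs and of tensors.

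The obstacle to such a reduction is that a causal graph contains no numbers. Each edge has its own generic parameter, so we can neither set a coefficient to 1 nor use a coefficient twice. We overcome this with instruments. A single instrument shared by many nodes supplies a common unit, and we arrange each equation so that all unwanted parameters cancel.

Section 2 fixes the notation, and Section 3 reviews earlier methods and defines the decision problems. Section 4 states the simulation theorem, which is proved in Section 5. Section 6 derives the hardness results and a limit on them.

## 2 Preliminaries

**Graphs.** A causal graph $\mathcal G$ has directed edges $P\to V$ and bidirected edges $U\leftrightarrow V$. Unless stated otherwise, it has no directed cycle. Nodes joined by a bidirected edge are *siblings*, and $Pa(V)$ is the set of parents of $V$. A *root* is a node without parents. A node set is *ancestral* if it contains the parents of all its members. We call $\mathcal G$ *restricted* if every node has at most five parents and every directed path has at most three edges.

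**Parameter Identification in Linear Models.** The model of $\mathcal G$ consists of the equations

$$V=\sum_{P\in Pa(V)}c_{VP}P+\varepsilon_V .$$

Its parameters are $\theta=(C,\Psi)$, where $C=[c_{VP}]$ and $\Psi=[\psi_{UV}]$ is the symmetric error covariance matrix. We have $\psi_{UV}=0$ for distinct non-siblings. The observed covariance matrix is

$$\Sigma=[\sigma_{UV}]=(I-C)^{-1}\Psi(I-C)^{-T}.$$

We allow parameters in any field $\mathbb F$ of characteristic zero. The nodes are then vectors in the space with basis $(\varepsilon_V)$ and bilinear form $\langle\varepsilon_U,\varepsilon_V\rangle=\psi_{UV}$, and $\sigma_{UV}=\langle U,V\rangle$.

The *fiber* of $\theta$ is the set of parameters $(C',\Psi')$ over $\mathbb F$ that give the same $\Sigma$. For a candidate $C'$, put

$$\delta_{VP}=c_{VP}-c'_{VP},\qquad \varepsilon'_V=V-\sum_P c'_{VP}P=\varepsilon_V+\sum_P\delta_{VP}P .$$

Necessarily $\psi'_{UV}=\langle\varepsilon'_U,\varepsilon'_V\rangle$. We therefore identify the fiber with the set of all $C'$ satisfying

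$$\langle\varepsilon'_U,\varepsilon'_V\rangle=0\quad\text{for all distinct non-siblings }U,V. \tag{1}$$

**Degrees.** Regard the parameters as indeterminates. For a directed edge $e$ with coefficient $c_e$, define

$$\deg(\mathcal G)=[\mathbb Q(C,\Psi):\mathbb Q(\Sigma)],\qquad \deg(e)=[\mathbb Q(\Sigma,c_e):\mathbb Q(\Sigma)].$$

All infinite degrees and cardinalities are written $\infty$. The graph or edge is *rationally identifiable* if its degree is 1. The following standard lemma shows that degrees count generic complex solutions.

**Lemma 2.1.** *Let $0\ne q\in\mathbb Q[x_1,\dots,x_n]$ and $f_1,\dots,f_m,g\in\mathbb Q[x,1/q]$. Let $\mathbb F$ be an algebraically closed field containing $\mathbb Q(x)$, and let*

$$\Phi=\{x'\in\mathbb F^n: q(x')\neq0,\ f(x')=f(x)\}.$$

*Then $|\Phi|=[\mathbb Q(x):\mathbb Q(f)]$ and $|g(\Phi)|=[\mathbb Q(f,g):\mathbb Q(f)]$.*

*Proof.* Put $k=\mathbb Q(f)$. The domain $\mathcal A=k[x,1/q]$ is the localization of $\mathbb Q[x,1/q]$ at the nonzero elements of $\mathbb Q[f]$. So the points of $\Phi$ are exactly the $k$-algebra homomorphisms $\mathcal A\to\mathbb F$. By the Nullstellensatz, every embedding of a field into $\mathbb F$ extends to any nonzero finitely generated algebra over that field.

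If $g$ is algebraic over $k$, then $k(g)\subseteq\mathcal A$. Hence $g(\Phi)$ is the set of roots of its minimal polynomial, and these roots are distinct. Conversely, if $g(\Phi)$ is finite, some nonzero polynomial in $g$ over $k$ vanishes under all homomorphisms $\mathcal A\to\bar k$. It then lies in every maximal ideal of $\mathcal A$ and is zero, so $g$ is algebraic. This proves the second formula.

If some $x_j$ is transcendental over $k$, both sides of the first formula are infinite. Otherwise $\mathcal A=\mathbb Q(x)$ is a finite separable extension of $k$, whose degree is its number of embeddings. $\square$

## 3 Identification with and beyond IV Methods

An instrument $Z$ for $X\to Y$ gives the formula $c_{YX}=\sigma_{ZY}/\sigma_{ZX}$. Generalized instrumental sets, the half-trek criterion (Foygel et al., 2012), auxiliary variables (Chen et al., 2016), determinantal instruments (Weihs et al., 2018), and auxiliary cutsets (Kumor et al., 2020) all produce rational formulas as well. Kumor et al. (2019) proved that finding determinantal instruments or simple conditional instrumental sets is NP-complete.

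Complete methods are either slow or confined to special graphs. Gröbner bases decide rational identifiability in general (García-Puente et al., 2010). Hollering et al. (2026) find all formulas up to a prescribed degree in quasi-polynomial time. For tree-shaped models, in which every node has at most one parent, Gupta and Bläser (2024) gave a complete randomized polynomial-time algorithm, building on van der Zander et al. (2022). A deterministic criterion for this class appears in arXiv:2612.49087.

The closest lower bound is due to Dörfler et al. (2024). They prove that deciding uniqueness of the real parameters is $\forall\mathbb R$-hard when a numerical matrix $\Sigma$ is part of the input. As in their proof, we start from a nearly complete bidirected graph and use each missing edge as an equation. They program these equations by choosing entries of $\Sigma$, which we cannot do. We know of no earlier hardness result for the following problems.

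**Definition 3.1.** *EDGE-ID asks, given a causal graph and a directed edge $e$, whether $\deg(e)=1$. MODEL-ID asks, given a causal graph $\mathcal G$, whether $\deg(\mathcal G)=1$.*

We compare them with identification problems that have no graphical structure.

**Definition 3.2.** *A* linear-fractional instance *consists of integer $d\times d$ matrices $A_0,\dots,A_n$ with $\det A_0\ne0$, a vector $b\in\mathbb Z^d$, a set $O\subseteq\{1,\dots,d\}$, and an index $t$. It defines*

$$A(x)=A_0+\sum_{j=1}^n x_jA_j,\qquad z(x)=A(x)^{-1}b,\qquad f=(z_i)_{i\in O},\qquad g=z_t .$$

*MEMBERSHIP asks whether $g\in\mathbb Q(f)$. BIRATIONALITY asks whether $\mathbb Q(f)=\mathbb Q(x)$.*

Here $x$ is the unknown parameter, $f(x)$ is observed, and $g(x)$ is the quantity of interest. To the system $A(x)z=b$ we can always append a new unknown equal to 1, to an integer combination of earlier unknowns, or to an earlier unknown times some $x_j$. Hence polynomials given by algebraic branching programs yield instances of polynomial size. So do polynomials written as sums of monomials with exponents in unary.

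## 4 Simulating Identification Problems

Our main result turns every linear-fractional instance into a causal graph with the same degrees.

**Theorem 4.1.** *There is a deterministic polynomial-time algorithm that, given a linear-fractional instance $(f,g)$, outputs a restricted causal graph $\mathcal G$ and a directed edge $e$ such that*

$$\deg(\mathcal G)=[\mathbb Q(x):\mathbb Q(f)],\qquad \deg(e)=[\mathbb Q(f,g):\mathbb Q(f)] .$$

The opposite translation is easy, so we obtain an equivalence.

**Corollary 4.2.** *Under polynomial-time many-one reductions, EDGE-ID is equivalent to MEMBERSHIP, and MODEL-ID is equivalent to BIRATIONALITY. Both equivalences remain true if only restricted graphs are allowed.*

*Proof.* Theorem 4.1 gives one direction. For the other, take $x=(C,\Psi)$ and consider the system

$$z_0=1,\qquad (I-C)H=\Psi z_0,\qquad \Sigma(I-C)^T=H,\qquad z_t=c_ez_0$$

in the unknowns $z_0,z_t$ and the entries of $H$ and $\Sigma$. Its matrix is affine in $x$, and at $x=0$ it is triangular with unit diagonal. Let $O$ index the entries of $\Sigma$. $\square$

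The same system describes models with directed cycles. It also covers unobserved variables (shrink $O$), parameters constrained to be equal (reuse a variable), and error variances fixed to 1. Thus rational identification in all these models reduces to rational identification in restricted acyclic graphs in which every node is observed.

## 5 The Polynomial Time Construction

We first replace the instance by a special family of cubic polynomials. We then express these polynomials through covariances between nodes and error terms. Finally, we use instruments to make them constant on the fiber.

### 5.1 Reduction to Cubic Polynomials

Introduce new unknowns for products $x_jz_i$ and for partial sums, each with its defining row. This changes $\det A(x)$ at most by a sign and preserves the values of the old unknowns. We may therefore assume that each row $\rho$ of $A(x)z=b$ has one of two forms:

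- a *sum row*, which equates an integer combination of at most three unknowns to an integer;
- a *product row* $z_k-x_jz_i=0$.

Whenever $\rho$ is a product row, $i,j,k$ denote its three indices.

Let $\eta$ be the list of the following variables:

- $x_1,\dots,x_n$ and $\zeta_1,\dots,\zeta_d$;
- the entries of a $d\times d$ matrix $Y=[y_{l\rho}]$;
- $\nu_\rho$ and $s_{0\rho},\dots,s_{d\rho}$ for each product row $\rho$;
- $\kappa_r$ for $r\in O\cup\{t\}$.

Let $\mathcal F$ consist of the following polynomials, where $1\le l\le d$ and $\rho$ ranges over the product rows:

- **(F1)** $s_{0\rho}$ and $(\nu_\rho-\zeta_i)s_{0\rho}$;
- **(F2)** $s_{l\rho}-x_jy_{l\rho}$;
- **(F3)** the entries of $YA(x)$;
- **(F4)** $[Y(A(x)\zeta-b)]_l+\sum_\rho(\nu_\rho-\zeta_i)(s_{l\rho}-x_jy_{l\rho})$;
- **(F5)** $\kappa_r$ for $r\in O\cup\{t\}$, and $\kappa_r\zeta_r$ for $r\in O$.

Put $p_*=\kappa_t\zeta_t$. Reaching degree three by multiplying with a generic matrix is an idea from the randomizing polynomials of Ishai and Kushilevitz (2000). The extra products in (F4) follow the degree reduction of Bass et al. (1982).

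**Lemma 5.1.** *Let $\eta$ be a point over $\mathbb F$ at which $\det Y$, $\det A(x)$, all $s_{0\rho}$, and all $\kappa_r$ are nonzero. Then $\eta'\mapsto x'$ is a bijection*

$$\{\eta':p(\eta')=p(\eta)\text{ for all }p\in\mathcal F\}\ \longrightarrow\ \{x':\det A(x')\ne0,\ f(x')=f(x)\}.$$

*On the left-hand set, $p_*(\eta')-p_*(\eta)=\kappa_t\,(g(x')-g(x))$.*

*Proof.* Equality in (F1) and (F2) is equivalent to

$$s'_{0\rho}=s_{0\rho},\qquad \nu'_\rho-\zeta'_i=\nu_\rho-\zeta_i,\qquad s'_{l\rho}-x'_jy'_{l\rho}=s_{l\rho}-x_jy_{l\rho}.$$

These equations determine $\nu'$ and $s'$ without restricting $x',\zeta',Y'$. They also make the sum in (F4) take the same value at $\eta$ and $\eta'$.

The matrix $\Gamma=YA(x)$ is invertible. So equality in (F3) means that $A(x')$ is invertible and $Y'=\Gamma A(x')^{-1}$. Equality in (F4) then reads $\Gamma(\zeta'-z(x'))=\Gamma(\zeta-z(x))$, that is,

$$\zeta'-\zeta=z(x')-z(x).$$

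Finally, equality in (F5) means that $\kappa'=\kappa$ and $z_r(x')=z_r(x)$ for $r\in O$. Both claims follow. $\square$

### 5.2 The Core and the Probes

The *core* $\mathbf N$ of our graph has two roots $S,T$ and the following further nodes. The labels serve only for the analysis and are not part of the graph.

| Node | Incoming edges and their labels |
|---|---|
| $X_j$, $1\le j\le n$ | from $S$, label $x_j$ |
| $M_r$, $1\le r\le d$ | from $S$, label $\zeta_r$; from $T$, label $1-\zeta_r$ |
| $L_\rho$, $\rho$ a product row | from $X_j$, label $\nu_\rho$; from $T$, label $1-\nu_\rho$ |

For each of the variables $y_{l\rho}$, $s_{l\rho}$, $\kappa_r$ we add a node $B$, called a *probe*. It has a *source* in $\{S,T\}$ and a *window* $\mathbf U_B\subseteq\mathbf N$.

| Variable of $B$ | Source | Window |
|---|---|---|
| $y_{l\rho}$, $\rho$ a sum row | $S$ | $S,T$, and all $M_r$ with $z_r$ occurring in $\rho$ |
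| $y_{l\rho}$, $\rho$ a product row | $S$ | $S,T,X_j,M_k,L_\rho$ |
| $s_{l\rho}$, $0\le l\le d$ | $T$ | $S,T,X_j,M_i,L_\rho$ |
| $\kappa_r$ | $T$ | $S,T,M_r$ |

Every window is ancestral and has at most five nodes.

For $V\in\mathbf U_B$ we define a polynomial $h_{VB}(\eta)$, the *reading* of $B$ at $V$. At the source it is the variable of $B$. At any other node it is the sum of the readings at the parents, weighted by the edge labels. For those nodes that lie in the window, this gives:

| | $S$ | $T$ | $X_j$ | $M_r$ | $L_\rho$ |
|---|---|---|---|---|---|
| source $S$, variable $y$ | $y$ | $0$ | $x_jy$ | $\zeta_ry$ | $\nu_\rho x_jy$ |
| source $T$, variable $s$ | $0$ | $s$ | $0$ | $(1-\zeta_r)s$ | $(1-\nu_\rho)s$ |

**Lemma 5.2.** *Every $p\in\mathcal F\cup\{p_*\}$ has a representation $p=\sum_{V,B}\alpha^p_{VB}h_{VB}$ with integers $\alpha^p_{VB}$ computable in polynomial time.*

*Proof.* The polynomial $(\nu_\rho-\zeta_i)s_{l\rho}$ is a difference of two readings, and so is $\kappa_r\zeta_r$. Together with the table, this covers (F1), (F2), (F3), (F5), and $p_*$. In (F4), a sum row contributes an integer combination of the readings $y_{l\rho}$ and $\zeta_ry_{l\rho}$. A product row contributes

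$$y_{l\rho}(\zeta_k-x_j\zeta_i)+(\nu_\rho-\zeta_i)(s_{l\rho}-x_jy_{l\rho})=\zeta_ky_{l\rho}-\nu_\rho x_jy_{l\rho}+(\nu_\rho-\zeta_i)s_{l\rho}.\qquad\square$$

### 5.3 Linear Equations from Instruments

Add the roots $\mathbf R=\{Z,R_0,\dots,R_5\}$ and one more root $Q$. Give each probe $B$ the parents $R_1,\dots,R_{|\mathbf U_B|}$.

**A linear system.** Take input variables $v_{Bm}$ for $1\le m\le|\mathbf U_B|$, and symbols $\gamma_{VR_m}$ whose values will be fixed below. For $p\in\mathcal F\cup\{p_*\}$, define

$$\ell_p(v)=\sum_{V,B}\alpha^p_{VB}\sum_m\gamma_{VR_m}v_{Bm}.$$

We build a system $\mathcal L$ from equations of four forms:

$$u+u'+w=0,\qquad u+w=0,\qquad \gamma_{VR_m}u+w=0,\qquad u=0 .$$

Each equation of the first three forms defines a new variable $w$ from earlier ones. We use them to compute all $\ell_p(v)$, obtaining integer multiples by repeated doubling. The last form is used to require $\ell_p(v)=0$ for $p\in\mathcal F$.

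Thus $\mathcal L$ has polynomial size, and its solutions correspond bijectively to the inputs $v$ with $\ell_p(v)=0$ for all $p\in\mathcal F$. Let $u_*$ be the variable that holds $\ell_{p_*}(v)$.

**Equation nodes and links.** We add two more kinds of nodes. An *equation node* has parents in $\mathbf N\cup\mathbf R$ and a designated *instrument* in $\mathbf R$. A *link* has the single parent $Q$ and a designated *port* in $\mathbf N\cup\mathbf R$. Probes and equation nodes are together called *clients*. Links will be *attached* to clients, which affects only the bidirected edges.

1. For each variable $u$ of $\mathcal L$, add a link $W_u$ with port $R_0$.
2. For each equation of the first, second, or fourth form, having $a\le3$ terms, add an equation node with parents $R_1,\dots,R_a$ and instrument $Z$. Its parents stand for the terms, in order.
3. For each equation $\gamma_{VR_m}u+w=0$, add an equation node with parents $V,Z$ and instrument $R_m$. Its parents stand for $u$ and $w$, respectively.
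4. Let the parent $R_m$ of a probe $B$ stand for $v_{Bm}$.
5. Consider each client $U$ from steps 2–4 and each of its parents $P$, and let $P$ stand for $u$. Add a link $W$ with port $P$, and an equation node $E$ with parents $P,R_0$ and instrument $Z$. Attach $W$ to both $U$ and $E$, and attach $W_u$ to $E$.

The links attached to a client correspond, through their ports, one-to-one to its parents. No client has more than one parent in $\mathbf N$.

**Bidirected edges.** The *block* of a link is $\{P\}$ if its port $P$ is in $\mathbf R$, and is $\mathbf N$ if its port is in $\mathbf N$. We join every two nodes by a bidirected edge, *except* for the following pairs:

- **(a)** $Q$ and a node of $\mathbf N\cup\mathbf R$;
- **(b)** a link and a node of $\mathbf N\cup\mathbf R$ outside its block;
- **(c)** a link and a client to which it is attached;
- **(d)** an equation node and its instrument;
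- **(e)** $Z$ and a node $M_r$ or $L_\rho$;
- **(f)** a probe and a node of its window other than its source.

This completes $\mathcal G$. The edge $e$ is $Q\to W_{u_*}$. Clients and links have no children, and the longest directed paths have the form $S\to X_j\to L_\rho\to E$. So $\mathcal G$ is restricted. It is clearly computable in polynomial time.

### 5.4 The Fiber of the Constructed Graph

For $P\in\mathbf N\cup\mathbf R$ and $J\in\mathbf R$, set

$$\gamma_{PJ}=\frac{\sigma_{PJ}\,\sigma_{ZZ}}{\sigma_{PZ}\,\sigma_{JZ}} .$$

Then $\gamma_{PZ}=\gamma_{ZJ}=1$ identically in $\theta$. These identities provide the exact constants of our simulation. For core edges $P\to V$, and for probes $B$ with $V\in\mathbf U_B$, define

$$\hat c_{VP}=c_{VP}\frac{\sigma_{PZ}}{\sigma_{VZ}},\qquad \hat h_{VB}=\frac{\sigma_{ZZ}\,\langle V,\varepsilon_B\rangle}{\sigma_{VZ}\,\psi_{QB}} .$$

The primed versions $\hat c'$ and $\hat h'$ use $c'$ and $\varepsilon'_B$, with all other factors unchanged.

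We assign to $\theta$ a point $\eta(\theta)$. Put $x_j=\hat c_{X_jS}$, $\zeta_r=\hat c_{M_rS}$, and $\nu_\rho=\hat c_{L_\rho X_j}$. Give the variable of a probe $B$ the value $\hat h_{VB}$, where $V$ is its source.

Call $\theta$ *regular* if the following quantities are nonzero:

- $\sigma_{PZ}$ for all $P\in\mathbf N\cup\mathbf R$, and $\psi_{QU}$ for all clients $U$;
- $\langle P,\varepsilon_W\rangle$ for each link $W$ with port $P$;
- $\det[\sigma_{VR_m}]_{V\in\mathbf U_B,\ 1\le m\le|\mathbf U_B|}$ for each probe $B$;
- the quantities listed in Lemma 5.1, evaluated at $\eta(\theta)$.

**Lemma 5.3.** *The coordinates of $\eta(\theta)$ are algebraically independent rational functions of $\theta$. None of the quantities above vanishes identically.*

*Proof.* Prescribe any rational values for $\eta$. Set

$$\psi_{ZZ}=\psi_{SZ}=\psi_{TZ}=\psi_{R_mZ}=\psi_{QU}=1,\qquad \psi_{X_jZ}=1-x_j$$

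for all $m$, all $j$, and all clients $U$. Give each core edge its label as coefficient. For each probe, set the error covariance with its source to the prescribed value of its variable. None of these covariances is excluded by (a)–(f).

With this choice, $\sigma_{PZ}=1$ for all $P\in\mathbf N\cup\mathbf R$, and $\eta(\theta)$ is the prescribed point. This proves algebraic independence and settles the first and last items.

The polynomial $\langle P,\varepsilon_W\rangle$ contains the term $\psi_{PW}$. Since $\mathbf U_B$ is ancestral, the matrix $[\sigma_{VR_m}]$ is the product of a matrix of determinant 1 and the matrix $[\psi_{VR_m}]$. The entries of the latter are distinct free parameters. $\square$

**Proposition 5.4.** *Let $\theta$ be a regular parameter point over a field $\mathbb F$ of characteristic zero, and let $x$ be the corresponding part of $\eta(\theta)$. The fiber of $\theta$ is in bijection with*

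$$\{x'\in\mathbb F^n:\det A(x')\ne0,\ f(x')=f(x)\}.$$

*Under this bijection, $c'_e-c_e=\beta\,(g(x')-g(x))$, where $\beta\ne0$ depends only on $\theta$.*

*Proof.* We go through Eq. (1) for each kind of missing edge.

*Pairs (a).* The set $\mathbf N\cup\mathbf R$ is ancestral, and $Q$ is orthogonal to all its errors. So $Q$ is orthogonal to all its nodes, and these equations hold for every $C'$.

*Pairs (b).* The part of $\mathbf N\cup\mathbf R$ outside the block of a link $W$ is ancestral. Both $\varepsilon_W$ and $Q$ are orthogonal to its span. Hence so is $\varepsilon'_W=\varepsilon_W+\delta_{WQ}Q$, and these equations also hold for every $C'$.

*Pairs (c).* Let $W$ have port $P$ and be attached to $U$. All parents of $U$ are orthogonal to $Q$. All except $P$ lie outside the block of $W$, so they are orthogonal to $\varepsilon_W$. The equation therefore is

$$\delta_{WQ}\,\psi_{QU}+\delta_{UP}\,\langle P,\varepsilon_W\rangle=0 .$$

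Define the *value* of $W$ by

$$\operatorname{val}(W)=-\delta_{WQ}\,\frac{\sigma_{PZ}}{\langle P,\varepsilon_W\rangle}. \tag{2}$$

This is an invertible rescaling of $\delta_{WQ}$ that does not depend on $U$. The equation becomes

$$\delta_{UP}=\operatorname{val}(W)\,\frac{\psi_{QU}}{\sigma_{PZ}} . \tag{3}$$

Each edge into a client occurs in exactly one such equation. So (c) determines the coefficients of all clients from the link values, and imposes no other condition.

*Pairs (d).* Let $E$ have instrument $J$. Since $J$ is a root, the equation is $\sum_P\delta_{EP}\sigma_{PJ}=0$. Substitute (3) and multiply by $\sigma_{ZZ}/(\sigma_{JZ}\psi_{QE})$. We obtain

$$\sum_{P\in Pa(E)}\gamma_{PJ}\operatorname{val}(W_{E,P})=0,$$

where $W_{E,P}$ is the link with port $P$ attached to $E$.

Interpret each variable $u$ of $\mathcal L$ as $-\operatorname{val}(W_u)$. An equation node from step 5 says that its new link has value $u$. The equation nodes from steps 2 and 3 then give exactly the equations of $\mathcal L$.

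Consequently, the solutions of (a)–(d) correspond bijectively to pairs $(\hat c',v)$, where the core coefficients $\hat c'$ are arbitrary and

$$\ell_p(v)=0\quad\text{for all }p\in\mathcal F. \tag{4}$$

*A change of coordinates.* For a probe $B$ and $V\in\mathbf U_B$, Eq. (3) yields

$$\hat h'_{VB}-\hat h_{VB}=\frac{\sigma_{ZZ}}{\sigma_{VZ}\psi_{QB}}\sum_m\delta_{BR_m}\sigma_{VR_m}=\sum_m\gamma_{VR_m}v_{Bm}. \tag{5}$$

For each $B$, the square matrix $[\gamma_{VR_m}]$ is invertible by regularity. We may thus use $\hat h'$ as coordinates in place of $v$.

*Pairs (e).* For $V=M_r$ or $V=L_\rho$, the equation is $\sigma_{VZ}=\sum_Pc'_{VP}\sigma_{PZ}$. Equivalently, the two coefficients $\hat c'_{VP}$ sum to 1. So (e) says exactly that $\hat c'$ is the labeling of Section 5.2 for some unique $(x',\zeta',\nu')$.

*Pairs (f).* The equation is $\langle V,\varepsilon'_B\rangle=\sum_Pc'_{VP}\langle P,\varepsilon'_B\rangle$, or equivalently

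$$\hat h'_{VB}=\sum_{P\in Pa(V)}\hat c'_{VP}\,\hat h'_{PB}.$$

This is the recursion that defines the readings, and it leaves the value at the source free.

Hence the pairs $(\hat c',\hat h')$ satisfying (e) and (f) correspond bijectively to the points $\eta'$, with $\hat h'_{VB}=h_{VB}(\eta')$. Taking $C'=C$ shows that $\hat h_{VB}=h_{VB}(\eta)$ for $\eta=\eta(\theta)$. By (5) and Lemma 5.2,

$$\ell_p(v)=p(\eta')-p(\eta)\qquad\text{for all }p\in\mathcal F\cup\{p_*\}.$$

So (4) identifies the fiber with the left-hand set in Lemma 5.1, and that lemma gives the required bijection. By (2), $c'_e-c_e$ is a fixed nonzero multiple of

$$u_*=p_*(\eta')-p_*(\eta)=\kappa_t\,(g(x')-g(x)).\qquad\square$$

*Proof of Theorem 4.1.* Let $\theta$ consist of indeterminates, and let $\mathbb F$ be the algebraic closure of $\mathbb Q(\theta)$. By Lemma 5.3, $\theta$ is regular and $x_1,\dots,x_n$ are algebraically independent. Apply Lemma 2.1 to the map $\theta\mapsto\Sigma$ and to $f$. By Proposition 5.4, the two fibers have the same size, and $c_e$ and $g$ take equally many values on them. $\square$

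## 6 Intractability Results

For a linear-fractional map $\varphi$ with $m$ outputs, let $\mathcal V(\varphi)\subseteq\mathbb C^m$ be the Zariski closure of its image. We show that identifiability of a single edge can express whether two such varieties coincide. The argument adapts the familiar test for isomorphism that asks whether the two halves of a disjoint union can be exchanged.

**Theorem 6.1.** *Given linear-fractional maps $\varphi_1,\varphi_2$ with equally many outputs, one can compute in polynomial time a restricted causal graph with an edge $e$ such that $\deg(e)=2$ if $\mathcal V(\varphi_1)=\mathcal V(\varphi_2)$, and $\deg(e)=1$ otherwise.*

*Proof.* Let the maps have disjoint variables $u$ and $v$, and let $\tau$ be a new variable. Apply Theorem 4.1 to

$$f=\bigl(\tau^2,\ \varphi_1(u)+\varphi_2(v),\ \tau(\varphi_1(u)-\varphi_2(v))\bigr),\qquad g=\tau .$$

Clearly $\deg(e)\le2$. By Lemma 2.1, equality holds if and only if the fiber contains a point with $\tau'=-\tau$. This means that there are $u',v'$ over $\mathbb F$, in the domains of the two maps, with

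$$\varphi_1(u')=\varphi_2(v),\qquad \varphi_2(v')=\varphi_1(u). \tag{6}$$

If (6) holds, then every polynomial over $\mathbb Q$ that vanishes identically on one of the maps also vanishes on the other. Both varieties are defined over $\mathbb Q$, so they are equal.

Conversely, suppose that the varieties are equal. Then $\varphi_1(u)\mapsto\varphi_2(v)$ defines an embedding of the field $k=\mathbb Q(\varphi_1(u))$ into $\mathbb F$. It extends to $k[u,1/q]$, where $q$ is the determinant of the system defining $\varphi_1$. The image of $u$ is the required $u'$. We obtain $v'$ symmetrically. $\square$

Two three-way tensors are *isomorphic* if one arises from the other by invertible changes of basis in the three factors. Grochow and Qiao (2023) show that this problem is equivalent to many other algebraic isomorphism problems.

**Corollary 6.2.** *The complement of each of the following problems reduces to EDGE-ID in polynomial time, using only restricted graphs and edges of degree at most 2:*

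1. *isomorphism over $\mathbb C$ of two three-way tensors with integer entries;*
2. *equivalence of two integer polynomials of degree at most three under an invertible complex linear change of variables;*
3. *graph isomorphism;*
4. *deciding whether two causal graphs on the same nodes impose the same polynomial equations on $\Sigma$.*

*Proof.* For item 4, apply Theorem 6.1 to the two covariance maps.

For items 1 and 2, let $\varphi_i$ send the change-of-basis matrices to the entries, or coefficients, of the transformed $i$-th object. This is an explicit polynomial map of degree at most three. The orbit of the object is a dense constructible subset of the irreducible variety $\mathcal V(\varphi_i)$. Two such subsets of the same variety intersect. Hence the varieties are equal exactly when the orbits are equal.

For item 3, encode a simple graph $H$ by the polynomial

$$P_H(u)=\sum_iu_i^3+\sum_{\{i,j\}\in E(H)}u_iu_j+\sum_iu_i .$$

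Suppose that $P_H(Mu)=P_{H'}(u)$ with $M$ invertible. The Hessian determinants of the cubic parts give $(\det M)^2\prod_i(Mu)_i=\prod_iu_i$. By unique factorization, $M$ has exactly one nonzero entry in each row and column. The linear parts force these entries to be 1. The quadratic parts then show that $M$ is a graph isomorphism. The converse is immediate, so item 3 reduces to item 2. $\square$

This also constrains criteria whose witnesses are hard to find. Suppose that a criterion, like that of generalized instrumental sets, has witnesses of polynomial size that can be checked in polynomial time. If it were necessary and sufficient for rational identifiability of an edge, then graph non-isomorphism and complex tensor non-isomorphism would be in NP.

Counting solutions is hard in a stronger sense.

**Theorem 6.3.** *Computing $\deg(\mathcal G)$ is #P-hard, even for restricted graphs of finite degree.*

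*Proof.* Counting the perfect matchings of a 3-regular bipartite graph is #P-hard (Dagum and Luby, 1992), and their number is always positive. Let $N(i)$ be the neighborhood of the left vertex $i$, and put

$$p_i(a,u)=\sum_{\emptyset\ne J\subseteq N(i)}a_{iJ}\prod_{j\in J}u_j .$$

For generic $a$ and $w$, the equations $p_i(a,u)=w_i$ form a generic system whose $i$-th equation is affine in each $u_j$, $j\in N(i)$. By the multihomogeneous Bézout theorem (see Sommese and Wampler, 2005), its number of solutions is the coefficient of $\prod_j\xi_j$ in $\prod_i\sum_{j\in N(i)}\xi_j$. This is the number of perfect matchings. It is therefore the degree of the map $f(a,u)=(a,p(a,u))$, and Theorem 4.1 applies. $\square$

The construction also separates rational identifiability from uniqueness over the reals. Weihs et al. (2018) remark that they know of no example that does so.

**Corollary 6.4.** *There is a restricted causal graph that is not rationally identifiable, although $\Sigma$ determines its real parameters uniquely outside a proper algebraic subset.*

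*Proof.* Take $f(x)=x^3$. Then $\deg(\mathcal G)=3$. By Proposition 5.4 with $\mathbb F=\mathbb R$, the real fiber of every regular point is a singleton. $\square$

Finally, we note a limit on hardness that follows directly from known results.

**Proposition 6.5.** *Under the generalized Riemann hypothesis (GRH), EDGE-ID and MODEL-ID are in coAM. Under GRH, neither is therefore NP-hard under polynomial-time many-one reductions unless the polynomial hierarchy collapses.*

*Proof.* Under GRH, it is in AM to decide whether a system of integer polynomial equations with parameters $\theta$ has a solution over the algebraic closure of $\mathbb Q(\theta)$ (Ait El Manssour et al., 2025, extending Koiran, 1996). Consider the following system in the unknowns $\Sigma$, $C'$, and $w$:

$$(I-C)\Sigma(I-C)^T=\Psi,\qquad [(I-C')\Sigma(I-C')^T]_{UV}=0,\qquad w(c'_e-c_e)=1,$$

where $U,V$ range over distinct non-siblings. It has degree at most three and polynomial size. By Lemma 2.1, it is solvable exactly when $\deg(e)>1$. For MODEL-ID, replace the last equation by $\sum_ew_e(c'_e-c_e)=1$.

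NP-hardness of either problem would give coNP $\subseteq$ AM, which collapses the hierarchy (Boppana et al., 1987). $\square$

## 7 Conclusions and Future Work

We have shown that rational identification in recursive linear models has the same complexity as rational identification for arbitrary linear-fractional parametrizations. This remains true with at most five parents per node and directed paths of at most three edges. On these graphs, generalized instrumental sets can be found in polynomial time. A complete polynomial-time test, however, would also decide graph isomorphism and complex tensor isomorphism.

Three questions remain open. We have neither proved nor excluded coNP-hardness of EDGE-ID, and by Corollary 4.2 this is now a question about MEMBERSHIP alone. One parent per node is tractable and five suffice for the simulation, which leaves the bounds two, three, and four. Finally, our graphs have many bidirected edges, so efficient complete algorithms may still exist for sparse confounding.
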